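# Rates of Convergence for Graph Trend Filtering of Every Order on Scattered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph trend filtering of order $k$ is least squares regression with an $\ell^1$ penalty on graph differences of order $r=k+1$. For scattered data its rate of convergence is known when $k=0$, and the higher order problem has been left open. We determine the rate for every $k\ge0$ and every dimension $d\ge2$, using the geometric random graph with length scale $\varepsilon$ on a uniform sample from the torus. Over bounded functions whose $k$th derivatives have bounded variation, the worst case mean squared error at the best regularisation parameter is of order
$$n^{-\frac{2r}{2r+d}}+\varepsilon^r+\frac{\varepsilon^{2-d}}{n},$$
up to a logarithmic factor in the middle term. The last term is caused by the randomness of the graph. It follows that graph trend filtering is minimax optimal, up to logarithms, if and only if $k\le1$ or $d\le4$. When $k\ge1$ and $d\in\{2,3\}$ no logarithm is lost.

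## 1 Introduction

Trend filtering [15, 22] estimates a function of one variable from noisy values $y_1,\dots,y_n$ on a grid by minimising
$$\sum_{i=1}^n|y_i-u_i|^2+\tau\|D^{(k+1)}u\|_{\ell^1},$$
where $D^{(k+1)}$ is the matrix of differences of order $k+1$. Like locally adaptive regression splines [17], it attains the minimax rate over functions whose $k$th derivative has bounded variation. No linear smoother does so [8].

Wang, Sharpnack, Smola and Tibshirani [23] extended the method to graphs. They replace $D^{(k+1)}$ by a power of the graph Laplacian, followed by one graph gradient when $k$ is even. Applied to a neighbourhood graph on the feature vectors, this gives a convex method for multivariate regression with scattered data. We ask whether it remains optimal.

Much is known on lattices. The case $k=0$ is treated in [14, 21], and higher orders, including a Kronecker variant, in [19, 20]. There the signal class is defined by a discrete penalty, and with $r=k+1$ the minimax exponent under the canonical scaling is $\min\{\frac{2r}{2r+d},\frac rd\}$.

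For scattered data and $k=0$, Madrid Padilla, Sharpnack, Chen and Witten [16] obtained the rate $n^{-1/d}$, up to logarithms, under a piecewise Lipschitz condition. Hu, Green and Tibshirani [13] removed that condition. They point out that a corresponding error analysis for continuum total variation of order $k\ge1$ is missing.

The obstacle is that the standard argument compares the estimator with the true function, and so needs the true function to have bounded penalty. On a random graph each power of the Laplacian amplifies the sampling fluctuations. For quadratic penalties and spectral projections this has been handled by taking the length scale $\varepsilon$ polynomially larger than the connectivity scale [9, 12]. For instance, García Trillos, Murray and Thorpe [9] prove that the $s$th power of the graph Laplacian is consistent when $n\varepsilon^{d+4s}\gtrsim\log n$. Our lower bound shows that trend filtering cannot afford such length scales. We therefore work where the penalty of the true function may diverge, and construct a nearby graph function whose penalty is bounded.

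We prove upper and lower bounds that agree up to a logarithm in one term. Graph trend filtering turns out to be optimal at every order when $d\le4$, and polynomially suboptimal when $d\ge5$ and $k\ge2$. Dimension four is also the limit of the optimality results for first order Laplacian smoothing in [11]. Here the threshold appears only from $k=2$ onwards.

Several of our tools come from earlier work. From [9] we take two devices: the graph Laplacian acts on independent noise essentially through its diagonal, and powers of an operator can be compared one factor at a time. The spectral splitting of the noise follows [23]. Transport to a piecewise constant density is used in [4, 6], and Lipschitz estimates on data clouds, at larger length scales, appear in [5]. Bounding fluctuations by sensitivity to local changes in the medium is a method from stochastic homogenisation [10]; see [1] for homogenisation on point clouds.

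We now define the operators and state the results.

### 1.1 Discrete Operators

We fix an integer $k\ge0$ and make the following assumptions.

**(A1) The domain.** $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge2$.

**(A2) The feature vectors.** $x_1,\dots,x_n$ are independent and uniform on $\Omega$. We write $\Omega_n=\{x_i\}_{i=1}^n$ and $\mu_n=\frac1n\sum_i\delta_{x_i}$.

**(A3) The graph.** $W_{ij}=\eta_\varepsilon(x_i-x_j)$, where $\eta_\varepsilon(z)=\varepsilon^{-d}\eta(|z|/\varepsilon)$. The function $\eta:[0,\infty)\to[0,\infty)$ is non-increasing, vanishes on $(1,\infty)$, and satisfies $\eta(\frac12)>0$ and $\int_{\mathbb R^d}\eta(|z|)\,dz=1$.

**(A4) The labels.** $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are standard Gaussian and independent of each other and of $\Omega_n$.

**(A5) The length scale.** $n\varepsilon^d\ge(\log n)^{2d+6}$ and $\varepsilon\le\varepsilon_0$.

All constants, including the small constant $\varepsilon_0$, depend only on $d,k,\eta$. We always assume that $n$ exceeds such a constant. We set
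$$r=k+1,\quad m=\lfloor r/2\rfloor,\quad m'=\lceil r/2\rceil,\quad K=n\varepsilon^d,\quad L=\log(1/\varepsilon),\quad \rho_n=n^{-\frac{2r}{2r+d}}.$$

For $u:\Omega_n\to\mathbb R$ we write $u_i=u(x_i)$ and define
$$(\Delta_nu)_i=\frac1{n\varepsilon^2}\sum_jW_{ij}(u_i-u_j),\qquad(\nabla_nu)_{ij}=\frac{u_i-u_j}{\varepsilon}.$$
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $\mu_n$ for functions on vertices, and to the measure $W_{ij}/(2n^2)$ for functions on ordered pairs. Thus $\langle\nabla_nu,\nabla_nv\rangle=\langle\Delta_nu,v\rangle$. Lebesgue norms are written $\|\cdot\|_{L^q}$, and $|\cdot|$ is the Euclidean norm. A function on $\Omega$ is restricted to $\Omega_n$ whenever a discrete operator or norm is applied to it.

The penalty and the estimator are
$$J(u)=\begin{cases}\|\Delta_n^mu\|_1&r\text{ even},\\ \|\nabla_n\Delta_n^mu\|_1&r\text{ odd},\end{cases}\qquad \hat u=\operatorname*{argmin}_u\ \|y-u\|_2^2+2\tau J(u).\tag{1.1}$$
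When $\eta$ is a multiple of the indicator of $[0,1]$, this is exactly the estimator of [23] on the unweighted $\varepsilon$-graph, after rescaling $\tau$.

We also use
$$A_n=\varepsilon^2\Delta_n,\qquad R_\ell=(I+\ell^2\Delta_n)^{-1}.$$
The matrix $R_\ell$ is symmetric and stochastic, so it is a contraction in every $\|\cdot\|_q$.

### 1.2 Continuum Operators

Let $\mathcal F$ be the set of Borel functions with $|f|\le1$ whose distributional derivatives of order $r$ are measures satisfying $\sum_{|\alpha|=r}|\partial^\alpha f|(\Omega)\le1$. For deterministic $\varepsilon$ and $\tau$, the worst case risk is
$$\mathcal R(\varepsilon,\tau)=\sup_{f\in\mathcal F}\mathbb E\|\hat u-f\|_2^2.$$

The non-local counterparts of the discrete operators are
$$A_\varepsilon g=g-\eta_\varepsilon*g,\qquad\Delta_\varepsilon=\varepsilon^{-2}A_\varepsilon,\qquad R^0_\ell=(I+\ell^2\Delta_\varepsilon)^{-1}.$$
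Taylor's theorem and the symmetry of $\eta_\varepsilon$ give
$$\|\Delta_\varepsilon g\|_{L^q}\le C\|\nabla^2g\|_{L^q}.\tag{1.2}$$

Let $\mathcal T_N$ be the real trigonometric polynomials with frequencies of length at most $N$. Each $g\in\mathcal T_N$ is reproduced by convolution with a Schwartz kernel at scale $1/N$, so
$$\Big\|\sup_{|z|\le1/N}|\nabla g(\cdot+z)|\Big\|_{L^q}\le CN\|g\|_{L^q},\qquad\|g\|_{L^\infty}\le CN^d\|g\|_{L^1}.\tag{1.3}$$

### 1.3 Main Results

#### 1.3.1 Upper Bounds

**Theorem 1.1 (Upper Bound).** *Under (A1)–(A5) there are $C_0,C>0$ such that, for all $\tau\ge C_0(\rho_n+\varepsilon^r\sqrt L)$,*
$$\mathcal R(\varepsilon,\tau)\le C\Big(\tau+\frac{\varepsilon^{2-d}}n\Big).$$

The proof treats the labels in Section 2.2 and the feature vectors in Section 2.3.

**Remark 1.2.** For $k\ge1$, Lemma 3.3 shows that even a sine wave has expected penalty at least $c(n\varepsilon^{d+2r-2})^{-1/2}-C$. The theorem applies at length scales where this diverges polynomially.

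#### 1.3.2 Lower Bounds

**Theorem 1.3 (Lower Bound).** *Under (A1)–(A5) there is $c>0$ such that, for all $\tau\ge0$,*
$$\mathcal R(\varepsilon,\tau)\ge c\Big(\rho_n+\frac{\varepsilon^r}{L^2}+\frac{\varepsilon^{2-d}}n\Big).$$

**Remark 1.4.** The second term arises because $\tau$ must exceed $\varepsilon^r$ to stop the estimator fitting individual labels. The third arises because functions that are smooth on the graph differ from smooth functions on $\Omega$ by random oscillations of size $\varepsilon/\sqrt K$.

#### 1.3.3 Minimax Optimality

Let $\mathcal M_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_2^2$, where the infimum is over all estimators. The following benchmark comes from classical arguments, which we give in Section 3.1.

**Proposition 1.5.** *If $2r>d$ then $c\rho_n\le\mathcal M_n\le C\rho_n$. If $2r\le d$ then $cn^{-r/d}\le\mathcal M_n\le Cn^{-r/d}\log n$.*

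**Corollary 1.6.** *Let $\mathcal R_n^*$ be the infimum of $\mathcal R(\varepsilon,\tau)$ over $\tau\ge0$ and $\varepsilon$ satisfying (A5). Then*
$$\frac{c\,n^{-a}}{(\log n)^2}\le\mathcal R_n^*\le(\log n)^Cn^{-a},\qquad a=\min\Big\{\frac{2r}{2r+d},\ \frac rd,\ \frac r{r+d-2}\Big\}.$$
*The exponent $a$ is the minimax exponent if and only if $k\le1$ or $d\le4$. If $k\ge1$ and $d\in\{2,3\}$ then $\mathcal R_n^*\le C\mathcal M_n$.*

*Proof.* For admissible $\varepsilon$ we have $L\le\log n$, $\varepsilon^r\ge n^{-r/d}$ and $\varepsilon^r+\varepsilon^{2-d}/n\ge n^{-r/(r+d-2)}$. This gives the lower bound.

For the upper bound take the smallest admissible $\varepsilon$ if $r\le2$, and $\varepsilon=n^{-1/(r+d-2)}$ if $r\ge3$. The third exponent can be dropped exactly when $r+d-2\le\max\{r+d/2,d\}$, that is, when $d\le4$ or $r\le2$.

For the last claim take $\varepsilon^r=\rho_n/\sqrt{\log n}$. This is admissible because $2r>d$, and $\varepsilon^{2-d}/n\le C\rho_n$ because $d<4$. ∎

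**Remark 1.7.** Cubic trend filtering ($k=3$) attains the minimax rate $n^{-8/11}$ in dimension three. In dimension eight its best rate is $n^{-2/5}$ and the minimax rate is $n^{-1/2}$, both up to logarithms.

**Remark 1.8.** The proof uses translation invariance, so it does not cover non-uniform densities or curved manifolds. We also do not treat nearest neighbour graphs, or degrees below the polylogarithmic bound in (A5). The middle terms of the two theorems differ by a factor $L^{5/2}$.

### 1.4 Outline

Section 2 proves Theorem 1.1. Section 3 proves Proposition 1.5 and Theorem 1.3. Assumptions (A1)–(A5) are in force throughout.

## 2 Upper Bounds

We first compare the graph resolvent with its continuum counterpart. We then use this comparison to control the noise and to approximate $f$.

### 2.1 Operator Bounds on the Graph Resolvent

Let $\delta=(\log n)^{-2}$ and $h_0=1/\lceil1/(\delta\varepsilon)\rceil$. We call a set $X$ of $n$ or $n-1$ points *regular* if every translate of $[0,h_0)^d$ contains between $(1-\delta)nh_0^d$ and $(1+\delta)nh_0^d$ of them. For $n-1$ points we keep the factor $1/n$ in all definitions.

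By (A5), $\delta^2nh_0^d\ge c\log^2n$. Each translate lies between two boxes with corners on a grid of mesh comparable to a small multiple of $\delta h_0$, and there are polynomially many such boxes. Bernstein's inequality therefore shows that a uniform sample is regular with probability at least $1-e^{-c\log^2n}$.

We write $\mathcal G$ for the event that $\Omega_n$ is regular, and $\mathbb E_{\mathcal G}$ for expectation conditioned on it. Note that $\mathbb E_{\mathcal G}Z\le2\mathbb EZ$ for $Z\ge0$.

Let $X$ be regular. Tile $\Omega$ by cubes of side $h_0$ and divide each cube equally among the points it contains. This defines $T:\Omega\to X$ with $|Tx-x|\le\sqrt d\,\delta\varepsilon$. It also defines a density $\gamma$, constant on cubes, such that $|\gamma-1|\le\delta$ and $T$ pushes $\gamma\,dx$ forward to $\frac1n\sum_{x\in X}\delta_x$.

Set
$$b(x,x')=\eta_\varepsilon(Tx-Tx')\gamma(x)\gamma(x')-\eta_\varepsilon(x-x').$$
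The level sets of $\eta_\varepsilon$ are balls, and $T$ changes distances by at most $2\sqrt d\,\delta\varepsilon$. Hence there is a function $\beta$, supported in $\{|z|\le2\varepsilon\}$, with
$$|b(x,x+z)|\le\beta(z),\qquad\int\beta\le C\delta.\tag{2.1}$$

For the same reason, $\frac1n\sum_j\eta_\varepsilon(x-x_j)=1+O(\delta)$ for every $x\in\Omega$. Since $W_{ij}/n\le C/K\le C\delta^2$, we obtain, with $e_i$ the standard basis,
$$\|A_nu\|_q\le3\|u\|_q,\qquad|(A_n-I)e_i|\le C\delta.\tag{2.2}$$
The triangle inequality then gives, for both parities of $r$,
$$\tfrac12\|A_n^{m'}u\|_1\le\varepsilon^rJ(u)\le(1+C\delta)\|A_n^mu\|_1.\tag{2.3}$$

For bounded $U:\Omega\to\mathbb R$ let $\partial_zU=U(\cdot+z)-U$ and
$$[U]_q=\varepsilon^{-1}\sup_{|z|\le4\varepsilon}\|\partial_zU\|_{L^q},\qquad |||U|||=\|U\|_{L^q}+\ell[U]_q.$$
For $q=\infty$ we use the supremum over all points. For $u:X\to\mathbb R$ put $\|u\|_{q,\ell}=|||u\circ T|||$. Changing variables by $T$ gives
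$$\|u\|_q+\ell\|\nabla_nu\|_q\le C\|u\|_{q,\ell},\qquad |u_i-u_j|\le\varepsilon[u\circ T]_\infty\ \text{ if }|x_i-x_j|\le3\varepsilon.\tag{2.4}$$

Let $E_\Lambda$ be the span of the eigenvectors of $\Delta_n$ with eigenvalue at most $\Lambda$.

**Proposition 2.1.** *Let $X$ be regular, $\varepsilon\le\ell\le1$ and $q\in\{1,2,\infty\}$.*

*(i) For all $g:X\to\mathbb R$ we have $\|R_\ell g\|_{q,\ell}\le C\|g\|_q$.*

*(ii) For $g\in\mathcal T_{1/\ell}$ and $0\le j\le r$ we have $|||g\circ T-g|||\le C\delta\|g\|_{L^q}$, $\ \|g\|_{q,\ell}\le C\|g\|_{L^q}$ and*
$$\|(I-R_\ell)^jg-(I-R^0_\ell)^jg\|_{q,\ell}\le\frac C{\log n}\|g\|_{L^q}.$$

*(iii) There is $c_0\in(0,\frac1{16}]$ such that, for $1\le\Lambda\le\Lambda_*:=c_0\varepsilon^{-2}$ and $u\in E_\Lambda$,*
$$\|u\|_\infty+\Lambda^{-1/2}[u\circ T]_\infty\le C\Lambda^{d/4}\|u\|_2,\qquad\dim E_\Lambda\le C\Lambda^{d/2}.$$

We start with the continuum resolvent.

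**Lemma 2.2.** *For $\varepsilon\le\ell\le1$ and $|z|,|z'|\le4\varepsilon$, the operator norms on $L^q$ satisfy*
$$\|R_\ell^0\|\le1,\qquad\|\partial_zR^0_\ell\|\le C\varepsilon/\ell,\qquad\|\partial_z\partial_{z'}R^0_\ell\|\le C(\varepsilon/\ell)^2\log n.$$

*Proof.* By (A3), $\eta(|\cdot|)\ge p\phi$ for some $p\in(0,1)$ and some smooth probability density $\phi$ with finite Fisher information. The score of a sum of $i$ independent copies is the conditional expectation of the average of their scores. So $\phi^{*i}$ has Fisher information at most $C/i$, and $\|\nabla\phi^{*i}\|_{L^1}\le Ci^{-1/2}$.

The $j$-fold convolution of $\eta(|\cdot|)$ is a mixture of translates of $\phi^{*i}$, with $i$ binomial of parameters $j$ and $p$. After rescaling and periodising, $\partial_z\eta_\varepsilon^{*j}$ has total variation at most $C(1+j)^{-1/2}$. Splitting the convolution in half gives the bound $C(1+j)^{-1}$ for $\partial_z\partial_{z'}\eta_\varepsilon^{*j}$.

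Finally, $R^0_\ell$ is convolution with $\sum_{j\ge0}\omega(1-\omega)^j\eta_\varepsilon^{*j}$, where $\omega=\varepsilon^2/(\varepsilon^2+\ell^2)$. Summing the bounds gives $C\sqrt\omega$ and $C\omega\log(1/\omega)$. ∎

*Proof of Proposition 2.1.* (i) Let $U=(R_\ell g)\circ T$ and $G=g\circ T$. Multiplying the graph equation at $Tx$ by $\gamma(x)$ gives
$$(I+\ell^2\Delta_\varepsilon)U=G+(\gamma-1)(G-U)-\frac{\ell^2}{\varepsilon^2}\int F_z\,dz,\qquad F_z(x)=b(x,x+z)\big(U(x)-U(x+z)\big).$$
Since $b$ is symmetric, $F_z(x-z)=-F_{-z}(x)$. Hence $\int F_z\,dz=-\frac12\int\partial_{-z}F_z\,dz$.

By (2.1), $\int\|F_z\|_{L^q}dz\le C\delta\varepsilon[U]_q$. We apply $R_\ell^0$ and use Lemma 2.2 to get
$$|||U-R_\ell^0G|||\le C\delta\log n\,\big(\|G\|_{L^q}+|||U|||\big).$$
The same lemma gives $|||R^0_\ell G|||\le C\|G\|_{L^q}$. As $\delta\log n=1/\log n$, the last term can be absorbed, and
$$|||(R_\ell g)\circ T-R_\ell^0(g\circ T)|||\le\frac C{\log n}\|g\|_q.\tag{2.5}$$
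This implies (i).

(ii) By (1.3), $\|g\circ T-g\|_{L^q}\le C\delta(\varepsilon/\ell)\|g\|_{L^q}$ and $|||g|||\le C\|g\|_{L^q}$. Since $[V]_q\le2\varepsilon^{-1}\|V\|_{L^q}$ for any $V$, the first two bounds follow.

For $j=1$, combine (2.5) with the first bound applied to $g$ and to $R_\ell^0g\in\mathcal T_{1/\ell}$. For general $j$ the difference equals
$$\sum_{i=0}^{j-1}(I-R_\ell)^i(R^0_\ell-R_\ell)(I-R^0_\ell)^{j-1-i}g,$$
and $I-R_\ell$ is bounded in $\|\cdot\|_{q,\ell}$ by (i).

(iii) Let $\ell=\Lambda^{-1/2}$, and let $M$ be the maximum of $\|u\|_\infty$ over $u\in E_\Lambda$ with $\|u\|_2=1$. For such $u$, the function $g=u+\ell^2\Delta_nu$ lies in $E_\Lambda$ and has $\|g\|_2\le2$. So $\|g\|_\infty\le2M$, and (i) gives $[u\circ T]_\infty\le C_1M/\ell$ for some $C_1\ge1$.

Take $c_0=(4C_1)^{-2}$, so that $\varepsilon\le\ell/(4C_1)$. Chaining gives $|U(x)-U(x')|\le(|x-x'|+\varepsilon)[U]_\infty$. For a maximiser $u$ we therefore have $|u\circ T|\ge M/2$ on a ball of radius $\ell/(4C_1)$. Hence $M^2\ell^d\le C$.

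An orthonormal basis $(\phi_j)$ of $E_\Lambda$ satisfies $\sum_j\phi_j(x_i)^2\le M^2$ for each $i$. Averaging over $i$ bounds the dimension. ∎

We write $\ell_*=\Lambda_*^{-1/2}$. This is a constant multiple of $\varepsilon$, and $\ell_*\ge4\varepsilon$.

### 2.2 Controlling the Noise

In this subsection $\Omega_n$ is fixed and regular, and expectations are over the noise. Let $\psi(t)=\mathbb E(|\xi_1|-t)_+^2$ and $\psi_1(t)=\mathbb E(|\xi_1|-t)_+$. For $t\ge1$,
$$\psi(t)\asymp t^{-3}e^{-t^2/2},\qquad\psi_1(t)\asymp t\,\psi(t).\tag{2.6}$$

**Proposition 2.3.** *There is a constant $t_0$ with the following property. For $t_0\le t\le\log n$ there is a random variable $Y\ge0$ with $\mathbb EY^2\le C(\psi(t)+\rho_n)$ such that, for all $u$,*
$$\langle\xi,u\rangle\le Y\|u\|_2+\Big(\varepsilon^r\big(t+\tfrac Ct\big)+C\rho_n\Big)J(u).$$

The coefficient of $\varepsilon^rt$ is exactly one, which will matter for the lower bound. The proof separates the diagonal part of $A_n^m$, and two lemmas handle the remainder.

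**Lemma 2.4.** *For $\varepsilon\le\ell\le1$ let $S_\ell=(I-R_\ell)^{m'}$. Then $\|S_\ell u\|_2\le\|u\|_2$ and $\|S_\ell u\|_1\le C\ell^rJ(u)$.*

*Proof.* The matrix $I-R_\ell=\ell^2\Delta_nR_\ell$ has spectrum in $[0,1]$, which gives the first bound. If $r$ is even then $S_\ell u=\ell^rR_\ell^m\Delta_n^mu$, and $R_\ell$ is a contraction. If $r$ is odd then, by Proposition 2.1(i) and (2.4),
$$\langle S_\ell u,g\rangle=\ell^{r+1}\langle\nabla_n\Delta_n^mu,\nabla_nR_\ell^{m+1}g\rangle\le C\ell^rJ(u)\|g\|_\infty.\qquad∎$$

**Lemma 2.5.** *Let $\zeta_i$ be independent with $\mathbb Ee^{s\zeta_i}\le e^{s^2/2}$ for all $s$. Let $M$ be a fixed matrix with $\|M\|_{\rm op}\le C$ and $|M^\top e_i|\le C\delta$ for all $i$. Then there is $Y'\ge0$ with $\mathbb EY'^2\le C\rho_n$ such that, for all $u$,*
$$\langle M\zeta,u\rangle\le Y'\|u\|_2+C\big(\rho_n+\varepsilon^r(\log n)^{-3/2}\big)J(u).$$

*Proof.* Suppose each entry of a vector $Z$ is a linear form in $\zeta$ whose coefficients have Euclidean norm at most $\sigma$. Then for $\theta>0$ and any $w$,
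$$\langle Z,w\rangle\le\theta\sigma\|w\|_1+\|(|Z|-\theta\sigma)_+\|_2\|w\|_2,\qquad\mathbb E\|(|Z|-\theta\sigma)_+\|_2^2\le4\sigma^2e^{-\theta^2/2},\tag{2.7}$$
where $|Z|$ is taken entrywise.

Let $h=\max\{n^{-1/(2r+d)},\ell_*\}$ and $\ell_j=2^{-j}h$. We use the following spectral projections of $\Delta_n$:

- $P_0$ onto $[0,h^{-2}]$;
- $P_j$ onto $(\ell_{j-1}^{-2},\min\{\ell_j^{-2},\Lambda_*\}]$, for those $j\ge1$ with $\ell_{j-1}>\ell_*$;
- $P_*$ onto $(\Lambda_*,\infty)$.

*Low frequencies.* By Proposition 2.1(iii), $\mathbb E\|P_0M\zeta\|_2^2\le Ch^{-d}/n\le C\rho_n$.

*Intermediate frequencies.* On the range of $P_j$ we have $S_{\ell_j}\ge5^{-m'}$. Put $Z_j=S_{\ell_j}^{-1}P_jM\zeta$, so that $\langle P_jM\zeta,u\rangle=\langle Z_j,S_{\ell_j}u\rangle$. By Proposition 2.1(iii), (2.7) applies with $\sigma_j=C(n\ell_j^d)^{-1/2}$.

Take $\theta_j=C\sqrt j$ with $C$ so large that $2^{jd/2}e^{-\theta_j^2/4}\le2^{-j}$. By Lemma 2.4 and Minkowski's inequality, the total coefficient of $\|u\|_2$ has second moment at most $C\rho_n$. The total coefficient of $J(u)$ is at most
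$$Cn^{-1/2}\sum_j\sqrt j\,\ell_j^{\,r-d/2}.$$
The sum is empty unless $h=n^{-1/(2r+d)}$. If $2r>d$, the expression is at most $Cn^{-1/2}h^{r-d/2}=C\rho_n$. If $2r\le d$, it is at most $C\varepsilon^r(\log n)^{3/2}K^{-1/2}\le C\varepsilon^r(\log n)^{-3/2}$.

*High frequencies.* Let $\Psi(\lambda)=\lambda^{-m'}\mathbf 1_{\lambda>c_0}$ and $Z_*=\Psi(A_n)M\zeta$. Then $\langle P_*M\zeta,u\rangle=\langle Z_*,A_n^{m'}u\rangle$.

Since $|\Psi(\lambda)-1|\le C|\lambda-1|$, (2.2) gives $|\Psi(A_n)e_i-e_i|\le C\delta$. Hence $|M^\top\Psi(A_n)e_i|\le C\delta$. We apply (2.7) with $\sigma=C\delta$ and $\theta=2\sqrt{\log n}$, and conclude by (2.2) and (2.3). ∎

*Proof of Proposition 2.3.* Let $\zeta_i$ be $\xi_i$ clipped to $[-t,t]$. It is symmetric and $|\zeta_i|\le|\xi_i|$, so it satisfies the hypothesis of Lemma 2.5. As $\mathbb E\|\xi-\zeta\|_2^2=\psi(t)$, it suffices to bound $\langle\zeta,u\rangle$. Put $w=A_n^mu$.

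If $r$ is even, let $M=I-A_n^m$. Then $\langle\zeta,u\rangle=\langle\zeta,w\rangle+\langle M\zeta,u\rangle$. The first term is at most $t\varepsilon^rJ(u)$, and Lemma 2.5 applies to the second by (2.2).

If $r$ is odd, tile $\Omega$ by cubic cells of side $1/\lceil4\sqrt d/\varepsilon\rceil$. Each cell contains between $cK$ and $CK$ points, and $W_{ij}\ge cn/K$ for points in the same or touching cells. Let $P$ average over the points in each cell, and let $M=I-A_n^m(I-P)$. Then
$$\langle\zeta,u\rangle=\langle\zeta-P\zeta,w\rangle+\langle M\zeta,u\rangle.$$
Lemma 2.5 applies to the second term because $M^\top e_i=Pe_i+(I-P)(I-A_n^m)e_i$.

For the first term let $B=\{i:|\xi_i|>\sqrt t\}$. For $t\ge t_0$ we have $\mathbb P(i\in B)\le\frac12t^{-2}$. By Hoeffding's inequality and (A5), with probability at least $1-n^{-4}$ the set $B$ occupies at most a fraction $t^{-2}$ of every cell and $\|P\zeta\|_\infty\le1/t$. Off this event we take $Y=\|\xi\|_2$, which adds at most $1/n$ to $\mathbb EY^2$.

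On the event, let $\bar w_i$ be the mean of $w$ over the points outside $B$ in the cell of $x_i$. Define
$$I_1=\frac1{n^2}\sum_{i\in B,\,j\notin B}W_{ij}|w_i-w_j|,\qquad I_2=\frac1{2n^2}\sum_{i,j\notin B}W_{ij}|w_i-w_j|.$$
Then $I_1+I_2\le\varepsilon^rJ(u)$.

The quantity $|w_j-\bar w_j|$ for $j\notin B$, and the jump of $\bar w$ between touching cells, are bounded by averages of differences appearing in $I_2$. Chaining through a bounded number of cells gives
$$\frac1n\sum_{j\notin B}\ \max_{i:\,|x_i-x_j|\le\varepsilon}|w_j-\bar w_i|\le CI_2.\tag{2.8}$$

Also $\frac1n\sum_{i\in B}W_{ij}\le Ct^{-2}$ for all $j$. Since $\delta\le t^{-2}$, this gives $\frac1n\sum_{j\notin B}W_{ij}\ge1-Ct^{-2}$ for all $i$. Multiply $|w_i-\bar w_i|\le|w_i-w_j|+|w_j-\bar w_i|$ by $W_{ij}/n^2$ and sum over $i\in B$, $j\notin B$. By (2.8),
$$(1-Ct^{-2})\frac1n\sum_{i\in B}|w_i-\bar w_i|\le I_1+Ct^{-2}I_2.$$

Since $\bar w$ is constant on cells, we conclude for $t_0$ large that
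$$\begin{aligned}\langle\zeta-P\zeta,w\rangle&=\langle\zeta-P\zeta,w-\bar w\rangle\\&\le\big(t+\tfrac Ct\big)(I_1+Ct^{-2}I_2)+C\sqrt t\,I_2\le\big(t+\tfrac Ct\big)(I_1+I_2).\qquad∎\end{aligned}$$

### 2.3 Continuum-to-Discrete Approximation

Let $\kappa^2=\varepsilon^{2-d}/n=\varepsilon^2/K$ if $d\ge3$, and $\kappa^2=(\log n)/n$ if $d=2$.

**Proposition 2.6.** *For each $f\in\mathcal F$ there is $v:\Omega_n\to\mathbb R$, not depending on the noise, with*
$$\mathbb E_{\mathcal G}\|v-f\|_2^2\le C(\varepsilon^r+\kappa^2),\qquad\mathbb E_{\mathcal G}J(v)\le C.$$

The comparison of $R_\ell$ with $R^0_\ell$ is accurate enough to bound the penalty, but not to bound $\|v-f\|_2$. For that we use the exact mean of the graph resolvent,
$$\bar R_\ell g(x)=\mathbb E\big[(R_\ell g)(x_1)\mid x_1=x\big].$$
By translation invariance, $\bar R_\ell$ is convolution with a probability measure. It therefore preserves each $\mathcal T_N$. We never need to compute it.

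**Lemma 2.7.** *For $\ell_*\le\ell\le1$ and $g\in\mathcal T_{1/\ell}$,*
$$\mathbb E\|R_\ell g-\bar R_\ell g\|_2^2\le C\kappa^2\ell^{-2}\|g\|_{L^2}^2.$$

*Proof.* Let $u=R_\ell g$ and $u'=R'_\ell g$, where primes refer to the graph on $X'=\{x_1,\dots,x_{n-1}\}$.

The Efron–Stein inequality [3, Theorem 3.1] states that $\operatorname{Var}Z\le\sum_j\mathbb E(Z-Z_j)^2$ when $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th one. We apply it to $u_1$ conditionally on $x_1$, with $Z_j$ obtained by deleting $x_j$. By exchangeability,
$$\mathbb E\|R_\ell g-\bar R_\ell g\|_2^2=\mathbb E\operatorname{Var}(u_1\mid x_1)\le\mathbb E\sum_{i<n}|u_i-u_i'|^2.\tag{2.9}$$
The sum is at most $4n\|g\|_{L^\infty}^2$. By (1.3), the event that $X'$ is not regular contributes at most $n^{-1}\|g\|_{L^2}^2$. So assume that $X'$ is regular.

On $X'$ we have
$$u'-u=\ell^2R'_\ell p,\qquad p_i=\frac{W_{in}(u_i-u_n)}{n\varepsilon^2}.$$
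The equation for $u$ at $x_n$ gives $\sum_{i<n}p_i=\ell^{-2}(u_n-g(x_n))$. Define
$$D^2=\frac1{n\varepsilon^2}\sum_iW_{in}(u_i-u_n)^2+\ell^{-2}(u_n-g(x_n))^2.$$
Then
$$\sum_i|p_i|\le\frac{CD}\varepsilon,\qquad\Big|\sum_ip_i\Big|\le\frac D\ell,\qquad\|p\|_2^2\le\frac{CD^2}{nK\varepsilon^2}.$$

The support of $p$ has diameter at most $2\varepsilon$. Let $\ell^{-2}\le\Lambda\le\Lambda_*$ and let $\phi\in E'_\Lambda$ have unit norm. We add and subtract the value of $\phi$ at one point of the support. By (2.4) and Proposition 2.1(iii),
$$|\langle p,\phi\rangle|\le\frac{CD}n\big(\Lambda^{d/4+1/2}+\ell^{-1}\Lambda^{d/4}\big)\le\frac{CD}n\Lambda^{d/4+1/2}.$$

The operator $\ell^2R'_\ell$ has spectral multiplier at most $\min\{\ell^2,1/\lambda\}$. Splitting the spectrum at the distinct values of $\Lambda_j=\min\{4^j\ell^{-2},\Lambda_*\}$ gives
$$\sum_{i<n}|u_i-u'_i|^2\le Cn\Big(\frac{D^2}{n^2}\sum_j\Lambda_j^{d/2-1}+\varepsilon^4\|p\|_2^2\Big)\le C\kappa^2D^2.$$

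Finally, $u$ minimises $\|u-g\|_2^2+\ell^2\|\nabla_nu\|_2^2$, and the minimum is at most $\|g\|_2^2$. By exchangeability,
$$\mathbb ED^2=\mathbb E\big[2\|\nabla_nu\|_2^2+\ell^{-2}\|u-g\|_2^2\big]\le2\ell^{-2}\|g\|_{L^2}^2.$$
Substituting in (2.9) completes the proof. ∎

**Lemma 2.8.** *Let $\ell_*\le\ell\le1$ and $g\in\mathcal T_{1/\ell}$. There is $v:\Omega_n\to\mathbb R$ with $\mathbb E\|v-g\|_2^2\le C\kappa^2\ell^{-2}\|g\|_{L^2}^2$ and, on $\mathcal G$,*
$$\|\Delta_n^mv-\Delta_\varepsilon^mg\|_{1,\ell}\le\frac{C\ell^{-2m}}{\log n}\|g\|_{L^1}.$$
*If $m=0$ then $v=g$.*

*Proof.* Let $q\in\{1,2\}$ and $\phi\in\mathcal T_{1/\ell}$. By Jensen's inequality,
$$\|(\bar R_\ell-R_\ell^0)\phi\|_{L^q}^q\le\mathbb E\|R_\ell\phi-R^0_\ell\phi\|_q^q.$$
We use Proposition 2.1(ii) on $\mathcal G$ and (1.3) off $\mathcal G$. It follows that $\bar R_\ell-R^0_\ell$ has norm at most $C/\log n$ on $(\mathcal T_{1/\ell},L^q)$.

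On this space $(R^0_\ell)^{-1}=I+\ell^2\Delta_\varepsilon$ has norm at most $C$, by (1.2) and (1.3). A Neumann series shows that $\bar R_\ell$ is invertible there, with
$$\|\bar R_\ell^{-1}\|\le C,\qquad\|\bar R_\ell^{-m}-(R^0_\ell)^{-m}\|\le C/\log n.\tag{2.10}$$

Define $v=R_\ell^m\bar R_\ell^{-m}g$. Then
$$v-g=\sum_{j=0}^{m-1}R_\ell^j(R_\ell-\bar R_\ell)\bar R_\ell^{-j-1}g.$$
The functions $\bar R_\ell^{-j-1}g$ are deterministic and $R_\ell$ is a contraction. Lemma 2.7 therefore gives the first bound.

For the second bound, note that
$$\Delta_n^mv=\ell^{-2m}(I-R_\ell)^m\bar R_\ell^{-m}g,\qquad\Delta_\varepsilon^mg=\ell^{-2m}(I-R^0_\ell)^m(R^0_\ell)^{-m}g,$$
and apply Proposition 2.1(ii) and (2.10). ∎

*Proof of Proposition 2.6.* Fix a smooth even function $\chi$ that equals one on the ball of radius $\frac12$ and vanishes outside the open unit ball. Let $f_{\le N}\in\mathcal T_N$ be obtained from $f$ by the Fourier multiplier $\chi(\cdot/N)$, and let $f_N=f_{\le N}-f_{\le N/2}$.

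The associated kernel is Schwartz and all its moments of positive order vanish. Hence
$$\|f_{\le N}\|_{L^\infty}+\|\nabla^rf_{\le N}\|_{L^1}\le C,\qquad\|f-f_{\le N}\|_{L^1}\le CN^{-r}.$$
It follows that $\|f-f_{\le N}\|_{L^2}^2$, $\|f_N\|_{L^2}^2$ and $\|f_N\|_{L^1}$ are all at most $CN^{-r}$.

Let $N_*$ be the largest power of two not exceeding $1/\ell_*$. For $N=2,4,\dots,N_*$ let $v_N$ be given by Lemma 2.8 with $g=f_N$ and $\ell=1/N$. Set $v=f_{\le1}+\sum_Nv_N$, noting that $f_{\le1}$ is constant. Then
$$\big(\mathbb E\|v-f\|_2^2\big)^{1/2}\le C\varepsilon^{r/2}+C\kappa\sum_NN^{1-r/2},$$
where the sum is absent if $r=1$. If $r\ge3$ the sum is bounded. If $r=2$ the last term is at most $C\kappa\log n\le C\varepsilon$, by (A5).

Let $\phi=\Delta_\varepsilon^mf_{\le N_*}$. By Lemma 2.8 and (2.4), on $\mathcal G$ the penalty $J(v)$ differs from $\|\phi\|_1$ (for $r$ even) or $\|\nabla_n\phi\|_1$ (for $r$ odd) by at most
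$$\frac C{\log n}\sum_NN^r\|f_N\|_{L^1}\le C.$$
Finally, $\mathbb E\|\phi\|_1=\|\phi\|_{L^1}$ and $\mathbb E\|\nabla_n\phi\|_1\le C\|\nabla\phi\|_{L^1}$. By (1.2), the relevant one of these is at most $C\|\nabla^rf_{\le N_*}\|_{L^1}\le C$. ∎

### 2.4 Proof of Theorem 1.1

Comparing $\hat u$ in (1.1) with any $v$ gives
$$\|\hat u-f\|_2^2+2\tau J(\hat u)\le\|v-f\|_2^2+2\tau J(v)+2\langle\xi,\hat u-v\rangle.\tag{2.11}$$
On $\mathcal G$ we apply Proposition 2.3 with $t=\sqrt{2rL}$, for which $\psi(t)\le C\varepsilon^r$. If $C_0$ is large then
$$\langle\xi,\hat u-v\rangle\le Y\|\hat u-v\|_2+\tau J(\hat u)+\tau J(v).$$
Young's inequality yields $\|\hat u-f\|_2^2\le C(\|v-f\|_2^2+\tau J(v)+Y^2)$. With $v$ from Proposition 2.6 we obtain
$$\mathbb E_{\mathcal G}\|\hat u-f\|_2^2\le C(\tau+\kappa^2).$$
When $d=2$ we have $\kappa^2\le C\rho_n\le C\tau$. Off $\mathcal G$, comparison with $u=0$ gives $\|\hat u\|_2\le2\|y\|_2$, so that event contributes at most $C/n$. ∎

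## 3 Lower Bounds

We prove the three bounds in Theorem 1.3 separately, and write $\mathcal R=\mathcal R(\varepsilon,\tau)$. Since $J$ is a seminorm, the optimality conditions for (1.1) are
$$\langle y-\hat u,u\rangle\le\tau J(u)\ \text{ for all }u,\qquad\langle y-\hat u,\hat u\rangle=\tau J(\hat u).\tag{3.1}$$

### 3.1 The Minimax Rate

*Proof of Proposition 1.5.* For the lower bounds, take $N$ disjoint smooth bumps of height $\alpha$ and width $h$, with independent uniform signs. Their sum lies in $\mathcal F$ if $\alpha\le c$ and $N\alpha h^{d-r}\le c$.

Let $\Sigma_j$ be the sum of squares of the $j$th bump over $\Omega_n$. Given $\Omega_n$, the Bayes risk is $n^{-1}\sum_j\Phi(\Sigma_j)$. Here $\Phi(s)$ is the Bayes risk for estimating $\pm\sqrt s$ in standard Gaussian noise, which is continuous and positive for $s>0$.

If $n\alpha^2h^d\asymp1$ then $\mathbb E\Sigma_j\asymp1$ and $\mathbb E\Sigma_j^2\le C$. So $\mathbb P(c\le\Sigma_j\le C)\ge c$, and $\mathcal M_n\ge cN/n$. We make two choices:

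- $h=n^{-1/(2r+d)}$, $\alpha\asymp h^r$ and $N\asymp h^{-d}$ give $\mathcal M_n\ge c\rho_n$.
- When $2r\le d$, $h=n^{-1/d}$, $\alpha\asymp1$ and $N\asymp h^{r-d}$ give $\mathcal M_n\ge cn^{-r/d}$.

For the upper bounds we use adaptive partitions, as in [2, 7]. We need the following result [18, Theorem 4.2]. Given countably many subspaces $V_\Pi\subset\mathbb R^n$ and weights with $\sum_\Pi e^{-w_\Pi}\le1$, a penalised least squares estimator has fixed design risk at most
$$C\inf_\Pi\Big\{\inf_{p\in V_\Pi}\|f-p\|_2^2+\frac{\dim V_\Pi+w_\Pi+1}n\Big\}.$$
Let $\Pi$ range over partitions into dyadic cubes, and let $V_\Pi$ consist of piecewise polynomials of degree at most $k$. There are at most $C^N$ partitions with $N$ cubes, so we may take $w_\Pi=C|\Pi|$. After averaging over $\Omega_n$, any deterministic $\Pi$ with squared $L^2$ error at most $C/n$ on each cube gives risk at most $C|\Pi|/n$.

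For a cube $Q$ of side $h$, let $V(Q)=\sum_{|\alpha|=r}|\partial^\alpha f|(Q)$, and let $p_Q$ be the $L^2(Q)$ projection of $f$ onto polynomials of degree at most $k$. Then $|p_Q|\le C$ on $Q$. The Sobolev–Poincaré inequality gives
$$\|f-p_Q\|_{L^q(Q)}\le Ch^{r-d+d/q}V(Q)\qquad\text{if }1\le q\le2\text{ and }r-d+d/q\ge0.$$

If $2r>d$, take $q=2$ and subdivide while $h^{2r-d}V(Q)^2>1/n$. At most $\min\{h^{-d},\sqrt n\,h^{r-d/2}\}$ cubes of side $h$ are subdivided, so $|\Pi|\le Cn\rho_n$.

If $2r\le d$, take $q=d/(d-r)$. The squared $L^2$ error on $Q$ is at most $C\min\{h^d,V(Q)^q\}$, and we subdivide while this minimum exceeds $1/n$. At most $n^{1/q}$ cubes are subdivided on each of $O(\log n)$ levels, so $|\Pi|\le Cn^{1-r/d}\log n$. ∎

In particular $\mathcal R\ge c\rho_n$, which is the first term of Theorem 1.3.

### 3.2 The Cost of a Large Length Scale

**Proposition 3.1.** *For all $\tau\ge0$ we have $\mathcal R\ge c\,\varepsilon^r/L^2$.*

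We show that any $\tau$ which removes the noise also removes a signal in $\mathcal F$.

*Proof.* Since $\mathcal R\ge c\rho_n$, it suffices to derive a contradiction from
$$\mathcal R\le\varepsilon^r/L^2\quad\text{and}\quad\rho_n\le\varepsilon^r/L^2.\tag{3.2}$$
Choose $t$ with $\psi(t)=\varepsilon^r/L$, and write $\psi=\psi(t)$ and $\psi_1=\psi_1(t)$. By (2.6), $t\asymp\sqrt L$. Also $\rho_n\le\varepsilon^r$ implies $\varepsilon^{-d/2}/n\le\rho_n$.

*Step 1: $\tau\ge\varepsilon^r(t-C/t)$.* Let $s_i=\operatorname{sign}(\xi_i)(|\xi_i|-t)_+$ and $u=H(\Delta_n)s$, where
$$H(\lambda)=\Big(\frac{1-e^{-\varepsilon\lambda}}{\varepsilon^2\lambda}\Big)^m.$$
On $\mathcal G$ we claim that
$$\tfrac1n\operatorname{tr}H(\Delta_n)\ge1-Ct^{-2},\qquad\tfrac1n\operatorname{tr}H(\Delta_n)^2\le C,\qquad\tfrac1n\operatorname{tr}e^{-2\varepsilon\Delta_n}\le C\psi/L.\tag{3.3}$$

The first bound follows from Jensen's inequality, since $H$ is convex and non-increasing and $\frac1n\operatorname{tr}\Delta_n\le(1+C\delta)\varepsilon^{-2}$.

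For the second, $H(\lambda)\le(\varepsilon^2\max\{\lambda,1/\varepsilon\})^{-m}$. By Proposition 2.1(iii), the normalised trace is at most
$$C+\frac Cn\sum_\Lambda\Lambda^{d/2}(\varepsilon^2\Lambda)^{-2m},$$
with $\Lambda$ running dyadically from $1/\varepsilon$ to $\Lambda_*$. The terms form a geometric progression. After division by $n$, the first is at most $C\rho_n\varepsilon^{-r}\le C$ and the last is at most $C/K$. If the progression is constant, the total is at most $C(\log n)/K$. The bound follows in all cases.

The same eigenvalue count bounds the third trace by $C\varepsilon^{-d/2}/n+e^{-2c_0/\varepsilon}$. This proves (3.3).

The pairs $(\xi_i,s_i)$ are independent and centred, with $\mathbb E\xi_is_i\ge t\psi_1$, $\mathbb E|s_i|=\psi_1$ and $\mathbb Es_i^2=\psi$. Hence
$$\mathbb E_{\mathcal G}\langle\xi,u\rangle\ge(1-Ct^{-2})t\psi_1,\qquad\mathbb E_{\mathcal G}\|u\|_2^2\le C\psi.$$
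Moreover $A_n^mu=(I-e^{-\varepsilon\Delta_n})^ms$, so $\|A_n^mu\|_1\le\|s\|_1+m\|e^{-\varepsilon\Delta_n}s\|_2$. Since $\psi/\sqrt L\le C\psi_1t^{-2}$, (2.3) and (3.3) give
$$\varepsilon^r\,\mathbb E_{\mathcal G}J(u)\le(1+Ct^{-2})\psi_1.$$

Now take $f=0$. By (3.1), $\langle\xi,u\rangle\le\|\hat u\|_2\|u\|_2+\tau J(u)$. The first term on the right has expectation at most $C\sqrt{\mathcal R\psi}\le C\psi_1t^{-2}$. Dividing by $\psi_1$ proves Step 1.

*Step 2: an oscillation is lost.* Apply Proposition 2.3 at the level $t'=t-C'/t$. By (2.6), $\psi(t')\le C\psi$. If the constant $C'$ is large, Step 1 and (3.2) give
$$\langle\xi,u\rangle\le Y\|u\|_2+(\tau-\varepsilon^r/t)J(u)\ \text{ for all }u,\qquad\mathbb E_{\mathcal G}Y^2\le C\psi.$$
Together with the equality in (3.1), this yields for any $f$
$$\frac{\varepsilon^r}tJ(\hat u)\le\big(\|\hat u-f\|_2+Y\big)\|\hat u\|_2.\tag{3.4}$$

Let $f(x)=\alpha\cos(2\pi Nx^{(1)})$, where $x^{(1)}$ is the first coordinate and $\alpha=(2\pi N)^{-r}$. Then $f\in\mathcal F$. Choose the integer $N$ so that $\alpha\asymp L^{1/4}\sqrt\psi$. Then $N\asymp\varepsilon^{-1/2}L^{1/(4r)}$, so $N\varepsilon\le\frac12$, and $f$ is an eigenfunction of $\Delta_\varepsilon$ with eigenvalue at least $cN^2$.

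With $\ell=1/N$, the function $(I-R^0_\ell)^{m'}f$ is therefore $f$ times a factor of at least $c$. By Proposition 2.1(ii), $\langle S_\ell f,f\rangle\ge c\alpha^2$ on $\mathcal G$. Lemma 2.4 gives
$$c\alpha^2\le\langle S_\ell f,f-\hat u\rangle+\langle f,S_\ell\hat u\rangle\le\alpha\|\hat u-f\|_2+C\alpha^2J(\hat u).$$

We insert (3.4), use $\|\hat u\|_2\le\alpha+\|\hat u-f\|_2$, and take expectations. Since $\mathcal R\le\psi$ and $t\varepsilon^{-r}\le C/(\psi\sqrt L)$,
$$c\le\frac{C\sqrt\psi}\alpha+\frac C{\sqrt L}\Big(\frac\alpha{\sqrt\psi}+1\Big)\le CL^{-1/4}.$$
This is false when $\varepsilon_0$ is small. ∎

### 3.3 The Cost of a Small Length Scale

**Proposition 3.2.** *For all $\tau\ge0$ we have $\mathcal R\ge c\,\varepsilon^{2-d}/n$.*

The proof rests on a lower bound for the penalty of one smooth function.

**Lemma 3.3.** *Let $r\ge2$ and $f(x)=(2\pi)^{-r}\sin(2\pi x^{(1)})$. Then*
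$$\varepsilon^r\,\mathbb E_{\mathcal G}J(f)\ge c\,\varepsilon K^{-1/2}-C\varepsilon^r.$$

*Proof.* Let $\nu=\mu_n-dx$, and for a kernel $\phi$ write $\Gamma_\phi(x)=\int\phi(x,z)\,d\nu(z)$. Define
$$\phi_1(x,z)=\eta_\varepsilon(x-z)(f(x)-f(z)),\qquad\phi_{j+1}(\cdot,z)=A_\varepsilon\phi_j(\cdot,z).$$
For $j\le m'$ the kernel $\phi_j$ is bounded by $C\varepsilon^{1-d}$ and supported in $|x-z|\le j\varepsilon$. A variance computation gives $\mathbb E\|\Gamma_{\phi_j}\|_1\le C\varepsilon K^{-1/2}$.

We have $A_\varepsilon f=\lambda f$ with $0\le\lambda\le C\varepsilon^2$. So $A_nf=\lambda f+\Gamma_{\phi_1}$, and
$$A_n^{m'}f=\lambda^{m'}f+\sum_{j=0}^{m'-1}\lambda^{m'-1-j}A_n^j\Gamma_{\phi_1}.\tag{3.5}$$

Next,
$$(A_n\Gamma_{\phi_j}-\Gamma_{\phi_{j+1}})(x_1)=\iint\eta_\varepsilon(x_1-z')\big(\phi_j(x_1,z)-\phi_j(z',z)\big)\,d\nu(z)\,d\nu(z').$$
The integrand is bounded by $C\varepsilon^{1-2d}$, and vanishes unless $z$ and $z'$ are within $C\varepsilon$ of $x_1$. Expanding $\nu=\frac1n\sum_i(\delta_{x_i}-dx)$ gives $n^2$ terms indexed by $(i,i')$. Each is bounded by
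$$C\varepsilon n^{-2}\omega_i\omega_{i'},\qquad\omega_i=1+\varepsilon^{-d}\mathbf 1_{|x_i-x_1|\le C\varepsilon}.$$

The terms with $i=i'$ or $1\in\{i,i'\}$ have total expected absolute value at most $C\varepsilon/K$. Given $x_1$, the remaining terms are orthogonal for distinct unordered pairs, so their sum has second moment at most $C\varepsilon^2/K^2$. By (2.2) and (3.5),
$$\mathbb E_{\mathcal G}\|A_n^{m'}f-\Gamma_{\phi_{m'}}\|_1\le C\big(\varepsilon^r+\varepsilon^3K^{-1/2}+\varepsilon/K\big).\tag{3.6}$$

Taylor expansion of $f$ at $z$ gives
$$\phi_{m'}(x,z)=\varepsilon^{1-d}\,\frac{\partial f}{\partial z^{(1)}}(z)\,\Theta\Big(\frac{x-z}\varepsilon\Big)+O(\varepsilon^{2-d}),$$
where $\Theta$ is obtained from $z^{(1)}\eta(|z|)$ by applying $g\mapsto g-\eta(|\cdot|)*g$ exactly $m'-1$ times. The Fourier transform of $\eta(|\cdot|)$ is less than one away from the origin, so $\Theta\neq0$ in $L^2$. Hence $\int\phi_{m'}(x,z)^2dz\ge c\,\varepsilon^{2-d}$ whenever $|\cos(2\pi x^{(1)})|\ge\frac12$.

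Condition on $x_1$ being such a point. Up to $O(\varepsilon/K)$, the variable $\Gamma_{\phi_{m'}}(x_1)$ is a sum $Z$ of independent centred variables bounded by $C\varepsilon/K$, with $\mathbb EZ^2\asymp\varepsilon^2/K$. Therefore $\mathbb EZ^4\le C\varepsilon^4/K^2$, and Hölder's inequality gives
$$\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge c\,\varepsilon K^{-1/2}.$$

Since $|\Gamma_{\phi_{m'}}|\le Cn$, conditioning on $\mathcal G$ has a negligible effect. Thus $\mathbb E_{\mathcal G}\|\Gamma_{\phi_{m'}}\|_1\ge c\,\varepsilon K^{-1/2}$, and the lemma follows from (3.6) and (2.3). ∎

*Proof of Proposition 3.2.* If $d=2$ the claim follows from $\mathcal R\ge c\rho_n$. So let $d\ge3$, in which case $\varepsilon^{2-d}/n=\kappa^2=\varepsilon^2/K$. By Proposition 3.1 we may assume that $\varepsilon^r\le L^2\kappa^2$. By (A5) this forces $r\ge3$.

On $\mathcal G$, (2.2) and (2.3) give
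$$\varepsilon^rJ(u)\le C\|u\|_1\quad\text{for all }u.\tag{3.7}$$

Suppose first that $\tau\le\varepsilon^r$. Then (3.1) and (3.7) imply $\|y-\hat u\|_\infty\le C$. So $|\hat u_i-f(x_i)|\ge(|\xi_i|-C)_+$ for all $i$, and $\mathcal R\ge c$.

Now suppose that $\tau\ge\varepsilon^r$. Take $f$ from Lemma 3.3 and $v$ from Proposition 2.6. Since $v$ does not depend on the noise,
$$\mathbb E_{\mathcal G}\langle\xi,\hat u-v\rangle=\mathbb E_{\mathcal G}\langle\xi,\hat u-f\rangle\le\sqrt{2\mathcal R}.$$
Taking expectations in (2.11) and multiplying by $\varepsilon^r/(2\tau)$ gives
$$\varepsilon^r\,\mathbb E_{\mathcal G}J(\hat u)\le C\big(\varepsilon^r+\kappa^2+\sqrt{\mathcal R}\big).$$

By (3.7), $\varepsilon^rJ(f)\le\varepsilon^rJ(\hat u)+C\|\hat u-f\|_2$. Lemma 3.3 now yields
$$c\kappa\le C\big(\varepsilon^r+\kappa^2+\sqrt{\mathcal R}\big)\le CL^2\varepsilon\,\kappa+C\sqrt{\mathcal R}.$$
For $\varepsilon_0$ small the first term on the right can be absorbed, so $\mathcal R\ge c\kappa^2$. ∎

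Section 3.1 and Propositions 3.1 and 3.2 together prove Theorem 1.3.

## References

[1] S. Armstrong and R. Venkatraman. Optimal convergence rates for the spectrum of the graph Laplacian on Poisson point clouds. arXiv preprint, 2023.

[2] M. Š. Birman and M. Z. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.*, 1967.

[3] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. arXiv:1910.13476.

[5] J. Calder, N. García Trillos and M. Lewicka. Lipschitz regularity of graph Laplacians on random data clouds. *SIAM J. Math. Anal.*, 2022.

[6] M. Caroccia, A. Chambolle and D. Slepčev. Mumford–Shah functionals on graphs and their asymptotics. *Nonlinearity*, 2020.

[7] D. L. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

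[8] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.

[9] N. García Trillos, R. Murray and M. Thorpe. Rates of convergence for regression with the graph poly-Laplacian. arXiv preprint, 2022.

[10] A. Gloria and F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 2011.

[11] A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.

[12] A. Green, S. Balakrishnan and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

[13] A. J. Hu, A. Green and R. J. Tibshirani. The Voronoigram: minimax estimation of bounded variation functions from scattered data. arXiv:2212.14514.

[14] J.-C. Hütter and P. Rigollet. Optimal rates for total variation denoising. *COLT*, 2016.

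[15] S.-J. Kim, K. Koh, S. Boyd and D. Gorinevsky. $\ell_1$ trend filtering. *SIAM Review*, 2009.

[16] O. H. Madrid Padilla, J. Sharpnack, Y. Chen and D. Witten. Adaptive nonparametric regression with the K-nearest neighbour fused lasso. *Biometrika*, 2020.

[17] E. Mammen and S. van de Geer. Locally adaptive regression splines. *Ann. Statist.*, 1997.

[18] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[19] V. Sadhanala, Y.-X. Wang, A. J. Hu and R. J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758.

[20] V. Sadhanala, Y.-X. Wang, J. Sharpnack and R. J. Tibshirani. Higher-order total variation classes on grids: minimax theory and trend filtering methods. *NeurIPS*, 2017.

[21] V. Sadhanala, Y.-X. Wang and R. J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. arXiv:1605.08400.

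[22] R. J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. *Ann. Statist.*, 2014.

[23] Y.-X. Wang, J. Sharpnack, A. Smola and R. J. Tibshirani. Trend filtering on graphs. *J. Mach. Learn. Res.*, 2016.
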